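# A Short Proof that Vertex Redundancy Implies Global Completability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2\le d<n$, and suppose that some entries of a generic positive semidefinite $n\times n$ matrix of rank $d$ are known. Jackson, Jordán and Tanigawa proved that the positive semidefinite completion of rank at most $d$ is unique, provided that each principal submatrix of order $n-1$ has a locally unique such completion. We give a short, self-contained proof of their theorem. It uses no induction, graph operations or matroids. Instead, we differentiate each known entry twice and follow the resulting identity along a walk of odd length.

## 1 Introduction

We study the question of when a positive semidefinite matrix of low rank is determined by some of its entries. Singer and Cucuringu [9] showed that this question can be treated in the language of rigidity theory, as follows.

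The positions of the known entries form a graph $G=(V,E)$, in which a known diagonal entry is a loop. All our graphs are finite and *semisimple*: loops are allowed but parallel edges are not. A positive semidefinite matrix of rank at most $d$ is the Gram matrix of a map $p:V\to\mathbb R^d$, and the pair $(G,p)$ is called a *framework*. Two frameworks $(G,p)$ and $(G,q)$ in $\mathbb R^d$ are *equivalent* if

$$\langle q_u,q_v\rangle=\langle p_u,p_v\rangle\qquad (uv\in E), \tag{1}$$

and *congruent* if the same equation holds for all $u,v\in V$, including $u=v$. Congruent frameworks differ by an orthogonal transformation of $\mathbb R^d$.

A framework $(G,p)$ is *globally completable* if all frameworks equivalent to it are congruent to it. It is *locally completable* if this holds for the equivalent frameworks $(G,q)$ with $q$ in some neighbourhood of $p$. We call $p$ *generic* if its $d|V|$ coordinates are algebraically independent over $\mathbb Q$. A graph is *locally* (respectively *globally*) *completable in $\mathbb R^d$* if all of its generic frameworks in $\mathbb R^d$ are. For local completability, one generic framework decides the matter for all of them [9].

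Tanigawa [10] proved that a graph is globally rigid if it stays rigid after the deletion of any one vertex. His argument uses the theorem of Gortler, Healy and Thurston [4] that global rigidity is a generic property. Jackson, Jordán and Tanigawa [7] showed that global completability is not a generic property. They nevertheless obtained the analogous result [7, Theorem 31]: *if $d\ge2$, $|V|\ge d+1$, and $G-v$ is locally completable in $\mathbb R^d$ for every $v\in V$, then $G$ is globally completable in $\mathbb R^d$.* Garamvölgyi, Jackson, Jordán and Villányi [3] recently applied this theorem, quoting it from [7], and proved a bipartite counterpart.

The only earlier proof that we know is the one in [7], which is an induction on $|V|$. Two reduction steps, one for a loop and one for an ordinary edge, are derived from determinant identities and transcendence degree computations. To show that the hypothesis survives these reductions takes four further lemmas, results on coning and 0-extensions, and a case analysis on degrees.

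Our proof makes no reductions. We normalise an equivalent framework $(G,q)$ on a set $S$ of $d-1$ vertices and differentiate $q$ formally with respect to $p$. The hypothesis implies that, outside $S$, the point $q_u$ does not vary with $p_v$ for $v\ne u$. Write $A_v$ for the derivative of $q_v$ with respect to $p_v$. Differentiating (1) twice then gives

$$q_u=A_up_u\qquad\text{and}\qquad A_v^\top A_u=I$$

for every edge $uv$ of $G-S$. The second identity passes from edges to walks of odd length, and any two vertices of $G-S$ are joined by such a walk.

Several ingredients have precedents. The normalisation is the canonical position of [7, Section 3.1]. Proposition 3 below is a differential form of [7, Proposition 13], which builds on [6], and its proof is related to Connelly's argument [2] that the stresses of a generic framework are shared by all equivalent frameworks. An identity $A^\top B=I$ for two adjacent vertices occurs in the proof of [7, Theorem 22], under degree assumptions, and its version for a loop occurs in the proof of [7, Theorem 24]. Odd cycles govern the case $d=1$ in [9], and the use of derivations to linearise algebraic dependence is classical, see [5]. Our contribution is to obtain the identity as a mixed second derivative, for all edges of $G-S$ at once, and to use it along walks in place of the induction.

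In Section 2 we recall the standard facts that we need. In Section 3 we carry out the differentiation. In Section 4 we find the odd walks and deduce the theorem. Section 5 contains two remarks on the hypotheses.

## 2 Preliminaries

### 2.1 The completability matrix

For a graph $H=(U,E)$, let $f_H:\mathbb R^{d|U|}\to\mathbb R^{E}$ be the map $p\mapsto(\langle p_u,p_v\rangle)_{uv\in E}$. Its Jacobian at $p$ is the *completability matrix* $C(H,p)$. Thus, for $x:U\to\mathbb R^d$, the entry of $C(H,p)x$ indexed by $uv$ is $\langle p_u,x_v\rangle+\langle x_u,p_v\rangle$. The following lemma is from [9]. We include the usual argument, which goes back to Asimow and Roth [1].

**Lemma 1.** *If $(H,p)$ is generic and locally completable in $\mathbb R^d$, then $\operatorname{rank}C(H,p)\ge d|U|-\binom d2$.*

*Proof.* The rank $r$ of the Jacobian is maximal at the generic point $p$, and hence is constant near $p$. By the constant rank theorem, the fibre of $f_H$ through $p$ is, near $p$, a manifold of dimension $d|U|-r$. Local completability places this manifold in the orbit of $p$ under the orthogonal group, which has dimension at most $\binom d2$. $\square$

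### 2.2 Canonical positions

Let $S=\{s_1,\dots,s_{d-1}\}$ be an ordered set of $d-1$ vertices in $U$. A map $q:U\to\mathbb R^d$ is in *canonical position* with respect to $S$ if the last $d-k$ coordinates of $q_{s_k}$ are zero for $1\le k\le d-1$. These maps form a linear space of dimension $d|U|-\binom d2$. By QR factorisation, every map can be put in canonical position by an orthogonal transformation, whether or not the vectors $q_{s_k}$ are linearly independent.

### 2.3 Derivations

A *derivation* of a field $F$ is an additive map $\partial:F\to F$ satisfying $\partial(ab)=a\,\partial b+b\,\partial a$. We apply derivations to vectors and matrices entry by entry. We use the textbook fact that a derivation of a field of characteristic zero extends in exactly one way to any finite extension field [8, Chapter VIII, §5].

**Lemma 2.** *Let $p,q:V\to\mathbb R^d$, with $p$ generic, and let $F$ be the field generated by the coordinates of $p$ and $q$. Then $F$ has pairwise commuting derivations $\partial_{v,k}$, for $v\in V$ and $1\le k\le d$, such that*

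$$\partial_{v,k}\,p_v=e_k\qquad\text{and}\qquad\partial_{v,k}\,p_u=0\quad(u\ne v),$$

*where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.*

*Proof.* Enlarge the set of coordinates of $p$ to a transcendence basis $B$ of $F$ over $\mathbb Q$. Let $\partial_{v,k}$ be the partial derivative on $\mathbb Q(B)$ with respect to the $k$-th coordinate of $p_v$, extended to the finite extension $F$. The commutator of two such derivations is a derivation that vanishes on $\mathbb Q(B)$. By uniqueness of extensions, it vanishes on $F$. $\square$

## 3 Geometric Observations

We first show that if $G-v$ is locally completable, then the derivatives with respect to $p_v$ vanish at all other points of a normalised equivalent framework.

**Proposition 3.** *Let $(G,p)$ be a generic framework in $\mathbb R^d$, and let $(G,q)$ be an equivalent framework in canonical position with respect to $S$. Take derivations as in Lemma 2. If $v\notin S$ and $G-v$ is locally completable in $\mathbb R^d$, then $\partial_{v,k}\,q_u=0$ for all $u\neq v$ and $1\le k\le d$.*

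*Proof.* Let $H=G-v$, and let $p'$ and $q'$ be the restrictions of $p$ and $q$ to $V-v$. Applying a derivation $\partial$ to the equations (1) for the edges of $H$ gives

$$C(H,q')\,\partial q'=C(H,p')\,\partial p'. \tag{2}$$

Let $L$ be the space of maps $V-v\to\mathbb R^d$ in canonical position with respect to $S$. Since $q'\in L$ and $\partial 0=0$, we have $\partial q'\in L$.

As $\partial$ ranges over the derivations $\partial_{u,l}$ with $u\ne v$, the right side of (2) ranges over all columns of $C(H,p')$. Hence the image of $L$ under $C(H,q')$ contains the column space of $C(H,p')$. By Lemma 1, this image has dimension at least $d(|V|-1)-\binom d2=\dim L$. So $C(H,q')$ is injective on $L$.

For $\partial=\partial_{v,k}$ the right side of (2) is zero, and therefore $\partial_{v,k}\,q'=0$. $\square$

Following [7], we call vertices $i$ and $j$, possibly equal, *globally c-linked* in $G$ in $\mathbb R^d$ if $\langle q_i,q_j\rangle=\langle p_i,p_j\rangle$ whenever $(G,p)$ is a generic framework in $\mathbb R^d$ and $(G,q)$ is equivalent to it. A *walk* may repeat vertices and edges, and a loop contributes one to its length.

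**Theorem 4.** *Suppose that $G=(V,E)$ has a walk of odd length from $i$ to $j$ with vertex set $W$, where $|V\setminus W|\ge d-1$ and $G-v$ is locally completable in $\mathbb R^d$ for every $v\in W$. Then $i$ and $j$ are globally c-linked in $G$ in $\mathbb R^d$.*

*Proof.* If $|W|=1$, then $ij$ is a loop of $G$ and there is nothing to prove. So we may assume that each vertex of $W$ has a neighbour in $W$ other than itself.

Let $(G,p)$ be generic and let $(G,q)$ be equivalent to it. Choose a set $S\subseteq V\setminus W$ of $d-1$ vertices. We may assume that $q$ is in canonical position with respect to $S$, since orthogonal transformations preserve inner products. Take derivations as in Lemma 2, and for $v\in W$ define the $d\times d$ matrix

$$A_v=\begin{pmatrix}\partial_{v,1}\,q_v&\cdots&\partial_{v,d}\,q_v\end{pmatrix}.$$

For distinct $u,v\in W$, Proposition 3 gives $\partial_{u,l}\partial_{v,k}\,q_v=\partial_{v,k}\partial_{u,l}\,q_v=0$. In other words,

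$$\partial_{u,l}A_v=0\qquad(1\le l\le d). \tag{3}$$

Now let $uv$ be an edge with $u,v\in W$, and apply $\partial_{v,k}$ to (1). If $u\ne v$, then Proposition 3 yields $\langle q_u,\partial_{v,k}\,q_v\rangle=\langle p_u,e_k\rangle$. If $u=v$, we get the same equation multiplied by two. In either case

$$A_v^\top q_u=p_u. \tag{4}$$

If $u\neq v$, we apply $\partial_{u,l}$ to (4) and use (3) to obtain $A_v^\top\,\partial_{u,l}\,q_u=e_l$ for all $l$. This says that

$$A_v^\top A_u=I. \tag{5}$$

If $u=v$, choose a neighbour $w\in W-v$ of $v$. By (5) for the edge $vw$ we have $A_v=(A_w^\top)^{-1}$, and $\partial_{v,l}A_w=0$ by (3). Hence $\partial_{v,l}A_v=0$, and the same differentiation of (4) proves (5) for the loop as well.

Equations (4) and (5) give $q_u=A_up_u$ for every $u\in W$. By (5), each step of the walk replaces the current matrix by its inverse transpose. This operation is an involution and the walk has odd length, so $A_i^\top A_j=I$. Therefore

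$$\langle q_i,q_j\rangle=p_i^\top A_i^\top A_j\,p_j=\langle p_i,p_j\rangle.\qquad\square$$

## 4 From Vertex Redundancy to Global Completability

This section completes the proof of the theorem of Jackson, Jordán and Tanigawa.

**Theorem 5** ([7, Theorem 31])**.** *Let $d\ge2$, and let $G=(V,E)$ be a semisimple graph with $|V|\ge d+1$. If $G-v$ is locally completable in $\mathbb R^d$ for every $v\in V$, then $G$ is globally completable in $\mathbb R^d$.*

The walks required by Theorem 4 are supplied by the next lemma. It uses the familiar motions of bipartite and of disconnected frameworks (compare [9] and [7, Lemmas 1 and 6]), performed in a suitable plane.

**Lemma 6.** *Let $d\ge2$, let $H$ be locally completable in $\mathbb R^d$, and let $T$ be a set of $d-2$ vertices of $H$. Then any two vertices $i,j$ of $H-T$, possibly equal, are joined by a walk of odd length in $H-T$.*

*Proof.* Let $(H,p)$ be generic, and let $\Pi$ be the plane orthogonal to the span of $p(T)$. By genericity, $p_i$ and $p_j$ have nonzero projections onto $\Pi$. Let $X$ and $Y$ be the sets of vertices that can be reached from $i$ in $H-T$ by walks of even and odd length, respectively. Then $i\in X$, and every edge of $H$ with an end in $X\cup Y$ either joins $X$ to $Y$ or has its other end in $T$.

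Suppose that $X\cap Y=\emptyset$. For $t>1$, let $M_t$ be the symmetric matrix which fixes $\Pi^\perp$ pointwise and multiplies $\Pi$ by $t$. Apply $M_t$ to the points of $p(X)$ and $M_t^{-1}$ to the points of $p(Y)$, leaving the other points unchanged. The resulting framework is equivalent to $(H,p)$, but $\langle p_i,p_i\rangle$ has increased. For $t$ close to $1$ this contradicts local completability.

Hence $X\cap Y\ne\emptyset$. Then $i$ lies on a closed walk of odd length in $H-T$, so $X=Y$ is the vertex set of the component of $H-T$ containing $i$.

Suppose that $j\notin Y$. Let $R_\theta$ fix $\Pi^\perp$ pointwise and rotate $\Pi$ through the angle $\theta$. Applying $R_\theta$ to the points of $p(Y)$ alone gives a framework equivalent to $(H,p)$. We have $\langle R_\theta p_i,p_j\rangle=a+b\cos(\theta-\theta_0)$ for constants $a,b,\theta_0$ with $b\ne0$. This differs from $\langle p_i,p_j\rangle$ for all small $\theta\neq0$, again contradicting local completability. Thus $j\in Y$. $\square$

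*Proof of Theorem 5.* Let $i,j\in V$, possibly equal. Since $|V|\ge d+1$, we can choose a set $S\subseteq V\setminus\{i,j\}$ of $d-1$ vertices. Since $d\ge2$, we can choose $s\in S$. Lemma 6, applied with $H=G-s$ and $T=S-s$, gives a walk of odd length from $i$ to $j$ in $G-S$. By Theorem 4, the vertices $i$ and $j$ are globally c-linked in $G$. As this holds for all $i$ and $j$, the graph $G$ is globally completable in $\mathbb R^d$. $\square$

## 5 Concluding remarks

The assumption $d\ge2$ is needed only to find the odd walks, and it cannot be dropped from Theorem 5. Consider the graph with two vertices, a loop at each, and no other edge. Deleting either vertex leaves a graph that is locally completable in $\mathbb R^1$. However, changing the sign of one point gives an equivalent framework that is not congruent to the original.

Theorem 4 requires $G-v$ to be locally completable only for the vertices $v$ on one odd walk that avoids at least $d-1$ vertices. It can therefore certify that an individual missing entry is uniquely determined even when $G$ does not satisfy the hypothesis of Theorem 5.
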